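# Pattern Matching with Edits and Lempel–Ziv Factorization in the Congested Clique and MPC Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We give deterministic constant-round algorithms for two string problems whose classical solutions are long sequences of dependent steps. The algorithms run in the Massively Parallel Computation (MPC) model, on inputs of length $N$, with any local memory $M\ge N^{\delta}$ for a constant $\delta>0$.

First, we solve pattern matching with up to $k$ edits in $O(1)$ rounds and $O(N)$ total memory, for patterns of any length and every $k\le M^{1-\varepsilon}$, where $\varepsilon>0$ is any constant. Edits may have arbitrary costs of at least $1$. In a Congested Clique of $n$ nodes, this covers strings of length $O(n^2)$ with up to $n^{1-\varepsilon}$ edits.

Second, given the suffix array and the LCP array of a string, we compute its exact LZ77 factorization in $O(1)$ rounds and $O(N)$ total memory. From the string alone, the total memory is $O(N\log^*N)$. The previous constant-round algorithm needs $M\ge N^{1/2+\Omega(1)}$. Removing this restriction answers a question of Charalampopoulos, Gorbachev, Kociumaka and Pissis.

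## 1 Introduction

A Congested Clique is a network of $n$ nodes that work in synchronous rounds. In one round, every pair of nodes may exchange $O(\log n)$ bits, and local computation is free. Golan and Kraus [GK25] studied strings of length $O(n^2)$ in this model. They solved string sorting and exact pattern matching in $O(1)$ rounds, and built the suffix array in $O(\log\log n)$ rounds. Charalampopoulos, Gorbachev, Kociumaka and Pissis [CGKP26] then built the suffix array in $O(1)$ MPC rounds, with almost linear total memory and any polynomial local memory.

Approximate pattern matching and Lempel–Ziv compression are two main uses of such an index. In both, the answer to one query determines the next query, so a fast construction of the index does not give a fast algorithm. We remove this dependence in both problems.

**Pattern matching with edits (Section 5).** Given a pattern $P$, a text $T$ and a threshold $k$, the task is to find every offset of $T$ at which a substring within edit distance $k$ of $P$ begins. The algorithm of Landau and Vishkin [LV89] has $k$ dependent phases. We show that $O(1)$ rounds and linear total memory suffice whenever $k$ is polynomially smaller than the memory of one machine. In this range, approximate matching is asymptotically as cheap as exact matching.

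**LZ77 factorization (Section 4).** The LZ77 factorization [ZL77] repeatedly removes the longest prefix of the remaining string that has an earlier occurrence. From the suffix and LCP arrays, every position can learn where a phrase starting there would end. The difficulty is to follow these pointers from the first position. Following general pointers is conjectured to need $\Omega(\log N)$ rounds when the local memory is $N^{1-\Omega(1)}$ (see [NS22]). The LZ77 pointers are monotone, and we show that this property alone gives $O(1)$ rounds.

**The input model.** Let $N$ be an upper bound on the input length. Characters are integers bounded by $\mathrm{poly}(N)$, and a word has $\Theta(\log N)$ bits. In the MPC model, every machine stores, sends and receives $O(M)$ words per round. We assume $N^\delta\le M\le N$ for a constant $\delta>0$. A total memory of $O(N)$ means that there are $O(N/M)$ machines. Inputs and outputs are arrays, stored in consecutive pieces on the machines. Hidden constants may depend on $\delta$ and $\varepsilon$.

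**Relation between the Congested Clique and MPC.** Let $N=\Theta(n^2)$ and $M\ge n$. The clique simulates one round of $O(N/M)$ machines in $O(M/n)$ rounds, with $O(1)$ machines per node. Each node sorts its outgoing words by destination and deals them cyclically into $\lceil M/n\rceil$ batches. In every batch, each node sends and receives $O(n)$ words, so Lenzen's routing [Len13] applies. We therefore present all algorithms in the MPC model.

### 1.1 Related Work

**Pattern matching.** Exact matching takes $O(1)$ rounds with linear total memory [HSSS21, GK25, CGKP26]. For edit distance, the constant-round algorithms of [HSS19, CZ24] give a $(1+\varepsilon)$-approximation with $\widetilde O(N^2/M)$ total memory. Koo [Koo24] computes the longest common subsequence of one string with all substrings of another, in $O(\log N)$ rounds and $\widetilde O(N^2)$ total memory. Sequentially, matching with $k$ unit-cost edits takes $O(k|T|)$ time [LV89] or $\widetilde O(|T|+k^3|T|/|P|)$ time [Koc26]. We know of no earlier constant-round algorithm with near-linear total memory for patterns of arbitrary length and polynomially many edits.

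We use two known ideas. The first is that two cheap alignments can avoid each other only on a compressible substring [KPS21, CKW23]. Cassis, Kociumaka and Wellnitz [CKW23] use this fact to split an instance along a locally optimal alignment. The second is the top-down search for differing blocks in document exchange (see [CPSV00]).

**LZ77.** PRAM algorithms go back to Naor [Nao91] and to Crochemore and Rytter [CR91]. The MPC algorithm of [CGKP26, Theorem 1.3] needs $M\ge N^{1/2+\Omega(1)}$, which excludes the Congested Clique with $N=\Theta(n^2)$. The second open question of that paper asks whether, given the suffix array, $O(1)$ rounds and $\widetilde O(N)$ total memory suffice for every polynomial $M$.

Our recursion is related to that of Chang and Zheng [CZ24] for planar graphs, and it uses Baker's shifting technique [Bak94]. Chang and Zheng require a straight-line drawing as part of the input. The natural drawing of the LZ77 pointers places each position according to its depth, and the depths are what we have to compute.

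### 1.2 Our Contribution

Let $\mathsf{ed}$ denote edit distance, where a match costs $0$ and every insertion, deletion and substitution costs at least $1$. Costs may depend on the characters and may be infinite, so Levenshtein distance and Hamming distance are special cases. Finite costs are fixed-point numbers of $O(\log N)$ bits that every machine can evaluate locally. For $i\in[0..|T|]$, let

$$D(i)=\min_{j\ge i}\ \mathsf{ed}(P,\,T[i+1..j]).$$

**Theorem 1 (Pattern Matching with Edits).** *Let $\varepsilon\in(0,1)$ be a constant and let $1\le k\le M^{1-\varepsilon}$ be an integer. Given $P$ and $T$ with $|P|+|T|\le N$, a deterministic MPC algorithm reports all offsets $i$ with $D(i)\le k$, together with their values $D(i)$, in $O(1)$ rounds and $O(N)$ total memory. Within the same bounds, it computes $\mathsf{ed}(P,T)$ or reports that it exceeds $k$.*

**Corollary 2.** *For strings of length $O(n^2)$, every $k\ge1$ and every constant $\varepsilon\in(0,1)$, both problems of Theorem 1 are solved deterministically in $O(1+k/n^{1-\varepsilon})$ rounds of the Congested Clique.*

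Appendix A shows that, for general costs, the range of $k$ in Theorem 1 is optimal up to the factor $M^\varepsilon$ within a restricted class of algorithms that contains ours. We prove no lower bound for unit costs.

**Theorem 3 (LZ77).** *Given a string of length at most $N$, its suffix and LCP arrays, and a window length $\omega$, a deterministic MPC algorithm computes the LZ77 factorization with window $\omega$ in $O(1)$ rounds and $O(N)$ total memory. If $\omega=O(M)$, the two arrays are not needed.*

The choice $\omega=N$ gives the usual, unrestricted factorization. Building the two arrays by [CGKP26] gives the following.

**Corollary 4.** *From the string alone, the LZ77 factorization is computed deterministically in $O(1)$ MPC rounds with $O(N\log^*N)$ total memory. It is also computed in $O(\alpha(N))$ rounds with $O(N)$ total memory, where $\alpha$ is the inverse Ackermann function. In particular, strings of length $O(n^2)$ take $O(\alpha(n))$ rounds of the Congested Clique.*

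Theorem 1 uses Theorem 3, and Theorem 3 rests on the following problem. A *jump function* on $[0..L]$ is a nondecreasing map $f:[0..L]\to[0..L]$ with $f(i)>i$ for all $i<L$.

**Problem 5 (Monotone Jumps).** *The input is a jump function $f$ on $[0..L]$ and a label $a(i)$ for every position. The labels come from a monoid, $a(L)$ is its identity, and products of labels fit in $O(1)$ words and are computed locally. For every $i$, compute*

$$A(i)=a(i)\circ a(f(i))\circ a(f^2(i))\circ\cdots\circ a(L).$$

**Theorem 6.** *For $L\le N$, a deterministic MPC algorithm solves Problem 5 and marks the positions $0,f(0),f^2(0),\dots$ in $O(1)$ rounds and $O(N)$ total memory.*

## 2 Preliminaries

We write $[i..j]=\{i,\dots,j\}$, $(i..j]=[i+1..j]$ and $[i..j)=[i..j-1]$. We assume that $N$ exceeds a sufficiently large constant and that the input strings are nonempty.

**Strings.** Strings are indexed from $1$, and $T(i..j]$ stands for $T[i+1..j]$. We put $m=|P|$ and $t=|T|$. The suffix array lists the suffixes in lexicographic order. The LCP array stores the length of the longest common prefix of every two neighbors in this list. For any two suffixes, this length is a range minimum of the LCP array.

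**Definition 7 (LZ77 with window $\omega$).** A shift $p$ is *valid* for $(i..e]$ if $1\le p\le\min\{\omega,i\}$ and $T[y]=T[y-p]$ for all $y\in(i..e]$. For $i<t$, let $f_\omega(i)$ be the largest $e\in(i..t]$ for which a valid shift exists, or $i+1$ if there is no such $e$. Let $f_\omega(t)=t$. The factorization cuts $T$ into *phrases* at $0,f_\omega(0),f_\omega^2(0),\dots$. A phrase of length one is stored as a character, and a longer phrase is stored as its endpoints and a valid shift.

If $e\ge i+2$, a shift that is valid for $(i..e]$ is valid for $(i+1..e]$. Hence $f_\omega$ is a jump function.

**Lemma 8 ([CGKP26, Theorems 1.1 and 1.5, Sections 1.2 and 4.2]).** *For a string of length at most $N$, there are deterministic MPC algorithms for the following tasks.*

1. *Computing the suffix and LCP arrays, either in $O(1)$ rounds with $O(N\log^*N)$ total memory, or in $O(\alpha(N))$ rounds with $O(N)$ total memory.*
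2. *For $b=O(N/\log^*N)$, sorting $b$ given suffixes, and finding the longest common prefix lengths of $b$ given pairs of suffixes, in $O(1)$ rounds with $O(N)$ total memory.*

**Routing.** Comparison sorting and prefix sums take $O(1)$ deterministic rounds with linear total memory [Goo99, GSZ11]. Sorting also applies to keys with a common size of at most $\sqrt M$ words, by treating each key as one item. Sorting queries together with the data answers a linear number of array reads or predecessor searches within the same bounds. We use these operations without further comment.

The next lemma is a variant of the query routing in [GK25, CGKP26].

**Lemma 9.** *Let $s\le M$. Suppose there are $O(N/s)$ records of $O(s)$ words each, and jobs of $O(s)$ words each whose total size is $O(N)$. Every job names one record. Its result is no longer than the job and is computable from the job and the record in $O(M)$ space. Then all results are computed in $O(1)$ rounds and $O(N)$ total memory.*

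*Proof.* Sort the words of the jobs by record, keeping each job contiguous. A job that starts at word $o$ in the list of its record joins batch $\lfloor o/s\rfloor$ of that record. This gives $O(N/s)$ batches of $O(s)$ words each. Every batch reads a copy of its record, which takes $O(N)$ reads in total. Each machine executes $O(M/s)$ batches, and the results are sorted back. ∎

## 3 Following Monotone Jumps

This section proves Theorem 6. We first solve a rounded instance. Its paths may drift far from the true paths, so we use them only to rearrange the positions. In the new order, the true pointers have small separators, which lets us contract them exactly to a smaller jump function.

Throughout the section, $K=\lfloor M^{1/4}\rfloor$.

### 3.1 Forests of Small Width

Consider a rooted forest whose vertices are stored in an array. Each edge goes from a child, its *tail*, to the parent, its *head*. The arrangement has *width* at most $W$ if, for every prefix of the array, the edges with exactly one endpoint in the prefix have at most $W$ distinct heads.

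**Lemma 10.** *Given a labeled forest on $L$ vertices, $M<L\le N$, in an arrangement of width $O(K^3)$, every vertex learns its root and the product of the labels on its path to the root in $O(1)$ rounds and $O(L)$ total memory.*

*Proof.* Cut the array into intervals of $K^4$ vertices and build a $K$-ary tree of intervals above them. The tree has height $O(1)$ and $O(L/K^4)$ nodes.

An *entry* of an interval $J$ is the head of an edge entering $J$. An *exit* of $J$ is the head of an edge leaving $J$. There are $O(K^3)$ entries and exits. We attach to every vertex the smallest and largest array index of its children in the forest. These two indices determine the intervals of which it is an entry.

The *summary* of $J$ lists its exits. For each entry, it also stores the first vertex outside $J$ on the path from that entry, or the root if the path stays in $J$, together with the product of the labels passed inside $J$.

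Leaves compute their summaries directly. For an inner node $J$, every entry of $J$ is an entry of one of its subintervals. Moreover, a path that moves from one subinterval to another arrives at an entry of the latter. So the summary of $J$ is computable from those of its subintervals, which take $O(K^4)=O(M)$ words.

We then descend the tree, starting at its root, which has no exits. Suppose the answers for the exits of $J$ are known. The summaries give the answers for the entries of its subintervals. Every exit of a subinterval is such an entry or an exit of $J$, so the descent can continue. Finally, each leaf computes the answers for all its vertices. ∎

### 3.2 Rearranging the Positions

An instance of Problem 5 with $L\le M$ is solved on one machine, so assume $L>M$.

**Levels.** Cut $[0..L)$ into $B=\lceil L/K^2\rceil$ *blocks*. Position $i<L$ belongs to block $\beta(i)=\lfloor i/K^2\rfloor$, and we set $\beta(L)=B$. Define a jump function $F$ on $[0..B]$ by $F(B)=B$ and

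$$F(b)=\max\{b+1,\ \beta(f(bK^2))\}\qquad\text{for } b<B.$$

By monotonicity of $f$, every position $i$ of a block $b<B$ satisfies

$$\beta(f(i))=b\qquad\text{or}\qquad F(b)\le\beta(f(i))\le F(b+1).\tag{1}$$

The *level* $\lambda(b)$ is the number of $F$-steps from $b$ to $B$. We compute all levels by a **first recursive call**, with unit labels and addition. A position has the level of its block.

The function $\lambda$ is nonincreasing, so every level is an interval. Since $b+1\le F(b)$, we have $\lambda(b+1)\ge\lambda(b)-1$. By (1), one $f$-step therefore lowers the level by at most $2$.

**Slabs.** For each level $\tau\in[1..\lambda(0)]$ with first position $s$, call $[s..f^2(s)]$ the *section* of $\tau$. It lies within the levels $\tau,\dots,\tau-4$, so every position belongs to at most five sections. Choose a residue modulo $K$ such that the sections of the levels with this residue have total size at most $5(L+1)/K$.

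Let $s_1<\dots<s_q$ be the first positions of these levels, where possibly $q=0$. Put $s_0=0$ and $s_{q+1}=L$. The intervals $[s_h..s_{h+1})$ are the *slabs*. Every slab is a union of at most $K$ consecutive levels. Since $K\ge5$,

$$f^2(s_h)<s_{h+1}\qquad\text{for }1\le h<q.\tag{2}$$

**The new order.** The *key* of a block $b<B$ lists those of $b,F(b),F^2(b),\dots$ that lie in the slab of $b$, in reverse order. Thus it ends with $b$.

We compute the keys by a **second batch of recursive calls** on $F$, one for each residue $\rho$ modulo $K$, all run in parallel. In call $\rho$, a block $b<B$ has label $b$ if $\lambda(b)\equiv\rho\pmod K$ and label $\infty$ otherwise. The operation is minimum. Each block thus learns the first block on its path with each residue, and these include all elements of its key.

Sort the blocks by slab, and lexicographically by key within a slab. A proper prefix precedes its extensions. Within one slab, the order has three properties.

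- **(a)** The blocks of one level appear in increasing order. Indeed, their keys have equal length, and $F$ is monotone.
- **(b)** $F(b)$ precedes $b$, since the key of $b$ extends that of $F(b)$.
- **(c)** If $b'>F(b)$ has the same level as $F(b)$, then $b$ precedes $b'$. Indeed, the key of $F(b)$ is smaller than that of $b'$ and has the same length.

Replace every block by its positions to obtain an arrangement of $[0..L)$. Let $G$ be the forest of the edges $i\to f(i)$ whose endpoints lie in the same slab.

**Lemma 11.** *This arrangement of $G$ has width $O(K^3)$.*

*Proof.* First consider a cut between two blocks. Only edges of one slab can cross it. Call a block of this slab *special* if it is the last block of its level, or the last block of its level that lies before the cut. There are at most $2K$ special blocks. We show that every crossing edge has an endpoint in one of them.

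Let an edge cross the cut from a non-special block $b$ to a block $b'$. Then $\lambda(b+1)=\lambda(b)$. By (1), $F(b)\le b'\le F(b+1)$, and these three blocks have the same level.

Suppose $b$ lies before the cut. Since $b$ is not special, so does $b+1$. Then $F(b+1)$ lies before the cut by (b), and $b'$ does by (a). This contradicts the choice of the edge.

Hence $b$ lies after the cut and $b'$ lies before it. By (c), all blocks larger than $F(b)$ in the level of $b'$ lie after the cut. So $b'=F(b)$, and $b'$ is special.

Every position has at most one outgoing edge. The edges incident to one block therefore have at most $2K^2$ heads, and the crossing edges have at most $4K^3$ heads. Moving the cut into a block adds at most $2K^2$ heads. ∎

For $i<L$, let $e(i)$ be the first position on the $f$-path from $i$ that lies outside its slab. Let $\nu(i)$ be the number of steps to $e(i)$, and let $A_0(i)$ be the product of the labels on this path, excluding that of $e(i)$. Lemmas 10 and 11 give all these values, since $e(i)$ is the image under $f$ of the root of $i$ in $G$.

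### 3.3 Contracting the Instance

The map $e$ need not be monotone, because different positions of a slab need different numbers of steps to leave it. We restore monotonicity by fixing one number of steps for each slab.

For $h\in[1..q]$, let $u_h=f(s_h)$. Every position $i$ of the slab $[s_{h-1}..s_h)$ satisfies

$$s_h\le e(i)\le u_h,\tag{3}$$

because $e(i)$ is the image of a position smaller than $s_h$. Put $v_1=u_1$, $v_h=e(u_{h-1})$ for $h\in[2..q]$, and $v_{q+1}=L$. By (2) and (3), $s_h\le v_h\le u_h$ for $h\in[1..q]$. Define

$$U=\{L\}\cup\bigcup_{h=1}^{q}\,[v_h..f(u_h)].$$

Each interval lies in a chosen section, so $|U|=O(L/K)$. Set $f'(L)=L$, and for $i\in U\setminus\{L\}$ set

$$f'(i)=\begin{cases}f(i)&\text{if } i\in[v_h..u_h),\\[2pt] f^{\nu(u_h)}(i)&\text{if } i\in[u_h..f(u_h)].\end{cases}$$

Let $a'(i)$ be the product of the labels on the path from $i$ to $f'(i)$, excluding that of $f'(i)$.

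**Lemma 12.** *After renumbering $U$ in increasing order, $f'$ is a jump function. Both $f'$ and $a'$ are computable in $O(1)$ rounds and $O(L)$ total memory.*

*Proof.* Clearly $f'(i)>i$ for $i<L$. On each of the two kinds of intervals, $f'$ is a fixed power of $f$ and is therefore nondecreasing. It maps

- $[v_h..u_h)$ into $[f(v_h)..f(u_h)]$, and
- $[u_h..f(u_h)]$ into $[v_{h+1}..f(v_{h+1})]$.

All these ranges lie in $U$. They appear in nondecreasing order because $f(u_h)\le s_{h+1}\le v_{h+1}$. This proves the first claim.

Now let $i\in[u_h..f(u_h)]$ with $i<L$. For every $r$, we have $f^r(u_h)\le f^r(i)\le f^{r+1}(u_h)$. Hence $\nu(i)$ is $\nu(u_h)$ or $\nu(u_h)-1$. In the first case, $f'(i)=e(i)$ and $a'(i)=A_0(i)$. In the second, $f'(i)=f(e(i))$ and $a'(i)=A_0(i)\circ a(e(i))$. ∎

*Proof of Theorem 6.* A **third recursive call**, on $f'$ and $a'$, gives $A(i)$ for all $i\in U$. By (3), $f(e(i))\in U$ for every $i<L$. So the remaining answers are

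$$A(i)=A_0(i)\circ a(e(i))\circ A(f(e(i))).$$

An instance of size $L>M$ uses $O(1)$ rounds and $O(L)$ memory, apart from three consecutive stages of recursion. The instances of each stage have total size $O(L/K)$. For the second stage, this holds because $K(B+1)=O(L/K)$. Instances that run in parallel are tagged and stored in one array.

The recursion has depth $O(\log N/\log K)=O(1/\delta)$. Hence the number of rounds is $2^{O(1/\delta)}=O(1)$. The memory in use decreases geometrically with the depth, so it sums to $O(N)$.

It remains to mark the path from $0$. Let $g(j)=\min\{i\mid f(i)\ge j\}$. The map $j\mapsto L-g(L-j)$ is a jump function, so we can compute the number $\mu(j)$ of $g$-steps from each $j$ to $0$. Since $f(i)\ge j$ is equivalent to $i\ge g(j)$, induction on $r$ gives

$$f^r(0)\ge j\iff g^r(j)=0\iff\mu(j)\le r.$$

Thus $f^r(0)=\max\{j\mid\mu(j)\le r\}$. A position $j$ lies on the path exactly when $j=L$ or $\mu(j+1)>\mu(j)$. ∎

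## 4 LZ77 Factorization

By Theorem 6, it suffices to compute $f_\omega$, with a valid shift for every jump of length at least two.

### 4.1 Short Window

When $\omega=O(M)$, only long matches cannot be found locally. The next lemma handles them.

**Lemma 13.** *If a shift $p$ is valid for $(i..i+\omega+1]$, then $f_\omega(i)=f_\omega(i+1)$, and $p$ is valid for $(i..f_\omega(i)]$.*

*Proof.* Let $e\ge i+\omega+1$ be maximal such that $p$ is valid for $(i..e]$. Then $e\le f_\omega(i)\le f_\omega(i+1)$. Suppose $f_\omega(i+1)>e$, so that some shift $p'$ is valid for $(i+1..e+1]$. Both $e+1-p$ and $e+1-p'$ lie in $(i+1..e]$. Therefore

$$T[e+1]=T[e+1-p']=T[e+1-p'-p]=T[e+1-p],$$

which contradicts the maximality of $e$. ∎

Each machine reads the $\omega+1$ characters on either side of its piece of $T$. For each of its positions, it either determines $f_\omega(i)$ directly or finds a shift as in Lemma 13. A position of the second kind takes the value of the next position of the first kind, by a successor search.

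### 4.2 Long Window

Now assume that the suffix and LCP arrays are given. As in Crochemore and Ilie [CI08], we use the following fact. Within any set of suffixes, a longest match for $T(i..t]$ is attained by its lexicographic predecessor or successor in the set.

Cut $[0..t)$ into groups of $\omega$ consecutive offsets. For every $g$, sort the offsets of groups $g-1$ and $g$ into one list, by the ranks of their suffixes. These lists have total length $O(N)$.

Let $i$ belong to group $g$. Its permitted sources are the offsets $i'<i$ of group $g$ and the offsets $i'\ge i-\omega$ of group $g-1$. For the first kind, give the value $i'$ to the offsets of group $g$. For the second, give the value $-i'$ to the offsets of group $g-1$. In each case all other offsets get $\infty$. The predecessor and successor of $i$ of each kind are then the nearest list entries, on the left and on the right, whose value is below a threshold.

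To answer these queries, concatenate the lists and build an $M$-ary tree in which every node stores the minimum under each child. A query climbs until it sees a suitable subtree on the required side, and then descends into the nearest such subtree. An answer outside the query's own list is discarded. Every query visits $O(1)$ nodes, and one step of all queries is an application of Lemma 9.

This leaves at most four candidate sources for each offset. The same kind of tree over the LCP array gives their match lengths by range minimum queries.

*Proof of Theorem 3.* Compute $f_\omega$ and the shifts as in Section 4.1 or Section 4.2. Mark the path from $0$ by Theorem 6, and number the phrases by prefix sums. ∎

Corollary 4 follows from Theorem 3, Lemma 8(1) and the simulation in Section 1.

## 5 Pattern Matching with Edits

This section proves Theorem 1. Put

$$H=\lfloor M^{\varepsilon/3}\rfloor\qquad\text{and}\qquad w=3kH^2\le M.$$

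We process the offsets in groups of $w/3$, and each group may use only $O(w)$ words, however long the pattern is. For each group, we describe $P$ by $O(w)$ characters and references to $T$. We also cut $T$ into *zones*. A zone is compressible enough to fit in one machine, yet complex enough that any two cheap alignments meet inside it. The alignment problem then splits into local problems. Only $O(w)$ of them per group are nontrivial, and we send these to the machines that hold the zones.

### 5.1 Bands and Zones

The *alignment graph* has a vertex $(x,y)$ for every *row* $x\in[0..m]$ and *column* $y\in[0..t]$. Up to three edges enter $(x,y)$:

- from $(x-1,y)$, with the cost of deleting $P[x]$;
- from $(x,y-1)$, with the cost of inserting $T[y]$;
- from $(x-1,y-1)$, with the cost of replacing $P[x]$ by $T[y]$.

The last edge is a *match* if $P[x]=T[y]$. All other edges are *edits*. The value $D(i)$ is the distance from $(0,i)$ to row $m$. A path is *cheap* if it costs at most $k$. A cheap path has at most $k$ edits.

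The *diagonal* of $(x,y)$ is $y-x$. A *band* is the subgraph induced by the diagonals $[d..d+w]$, for some $d$. We assign to the group of offsets $[gw/3..(g+1)w/3)$ the band with $d=(g-1)w/3$. Since $k\le w/3$, this band contains every cheap path that starts at $(0,i)$ for an offset $i$ of the group. There are $O(N/w)$ bands. A *full path* of a band is a cheap path inside it from row $0$ to row $m$.

Compute the LZ77 factorization of $T$ with window $w$, using the short-window case of Theorem 3. Cut $T$ after every $5w$ phrases, and let $0=z_0<z_1<\dots<z_r=t$ be the resulting *borders*. *Zone* $j$ is $(z_{j-1}..z_j]$. It is *complete* if it has $5w$ phrases, which holds for all zones except possibly the last.

A complete zone has length at least $5w$, so there are $O(N/w)$ zones. Each zone is determined by its phrases and the at most $w$ characters that precede it. We call these $O(w)$ words its *description*.

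If a path visits the columns $z_{j-1}$ and $z_j$, its *passage* through zone $j$ is the subpath from its last vertex in column $z_{j-1}$ to its first vertex in column $z_j$. The next lemma adapts the compressibility argument of [KPS21, CKW23] to a bounded window.

**Lemma 14.** *If two cheap paths in one band pass through the same complete zone, then their passages share a vertex.*

*Proof.* Let the zone be $(a..b]$, and suppose that the passages $\pi$ and $\pi'$ are disjoint. They start at $(x_0,a)$ and $(x_0',a)$, and we may assume $x_0<x_0'\le x_0+w$.

In every column, all rows of $\pi$ are smaller than all rows of $\pi'$. Indeed, if this holds in one column, then $\pi$ enters the next column in a row no larger than $\pi'$ does. In that column the two paths occupy disjoint intervals of rows, so the order is preserved.

Call $y\in(a..b]$ *regular* if $\pi$ matches $T[y]$ to some $P[x]$, and $\pi'$ matches this $P[x]$ to some $T[y']$. In that case $T[y]=T[y']$. We have $y'<y$ by the order of the paths, and $y-y'\le w$ by the width of the band. Call $y-y'$ the shift of $y$.

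There are at most $w+2k$ irregular positions:

- at most $k$ are not matched by $\pi$;
- at most $w$ are matched to a character $P[x]$ with $x\in(x_0..x_0']$;
- for each remaining one, $\pi'$ enters row $x$ by an edit, which happens at most $k$ times.

The last case uses the fact that $\pi'$ ends in a larger row than $\pi$, so it does enter row $x$.

Suppose $y$ and $y+1$ are regular and have different shifts. Then either $\pi$ has a deletion between its two matches, or it has none and $\pi'$ has an insertion between its two matches. No edit serves two such pairs, so there are at most $2k$ of them.

Split $(a..b]$ into single irregular positions and maximal runs of regular positions with a common shift. The number of parts is at most

$$2(w+2k)+2k+1\le4w+1<5w.$$

If $(c..c']$ is a part and $i\in[c..c')$, then $f_w(i)\ge c'$. Hence at most one phrase starts in each part. This contradicts the fact that the zone has $5w$ phrases. ∎

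### 5.2 Splitting the Alignment

Fix a band with diagonals $[d..d+w]$, and let $\mathrm{dist}$ denote distance inside it. Call an index $j$ *inner* if zones $j$ and $j+1$ are complete, $z_{j-1}\ge d+w$, and $z_{j+1}\le d+m$. The inner indices form an interval $[j_1..j_2]$, possibly empty. A full path starts in a column at most $d+w$ and ends in a column at least $d+m$. So it passes through zones $j$ and $j+1$ for every inner $j$.

For each inner $j$, choose any cheapest path in the band from column $z_{j-1}$ to column $z_{j+1}$, and call it the *guide* of $j$. If some inner index has no cheap guide, the band has no full path. Otherwise, choose any vertex $p_j$ of the guide in column $z_j$, and call it the *pin* of $j$. The choices for different indices need no coordination.

**Lemma 15.** *For every full path there is a full path with the same endpoints, and no larger cost, that visits all the pins.*

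*Proof.* Process the inner indices in increasing order. Let $\pi$ be a full path that visits all pins before $p_j$, and let $\gamma$ be the guide of $j$. By Lemma 14, their passages through zone $j$ share a vertex $v$, and their passages through zone $j+1$ share a vertex $v'$.

Replace the part of $\pi$ from $v$ to $v'$ by the corresponding part of $\gamma$. The cost does not increase, because a subpath of a cheapest path is cheapest. The new part contains all vertices of $\gamma$ in column $z_j$, including $p_j$. The earlier pins are kept, since $v$ does not precede the last vertex of $\pi$ in column $z_{j-1}$. ∎

If inner indices exist and all their guides are cheap, define for each offset $i$ of the group

$$\widehat D(i)=\mathrm{dist}\big((0,i),p_{j_1}\big)+\sum_{j=j_1+1}^{j_2}\mathrm{dist}(p_{j-1},p_j)+\mathrm{dist}(p_{j_2},\text{row }m).\tag{4}$$

If there is no inner index, let $\widehat D(i)=\mathrm{dist}((0,i),\text{row }m)$. In both cases $\widehat D(i)\ge D(i)$. By Lemma 15, equality holds whenever $D(i)\le k$.

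We cannot evaluate (4) term by term, since there may be $\Theta(N/w)$ terms for each of $\Theta(N/w)$ bands. We next identify all but $O(w)$ terms per band as zero.

### 5.3 Describing the Pattern

A *script* for a band is a partition of $P$ into *pieces* of two kinds. A *literal* is one explicitly stored character. A *copy* is an interval $(x..x']$ with a diagonal $d'\in[d..d+w]$ such that $P(x..x']=T(x+d'..x'+d']$. The diagonals of consecutive copies are unrelated, so a script need not resemble a cheap alignment.

**Lemma 16.** *In $O(1)$ rounds and $O(N)$ total memory, we can find for every band either a script with $O(w)$ pieces or the correct conclusion that the band has no full path.*

*Proof.* Let $J\ge2$ be minimal with $H^J\ge m$. Then $J=O(1)$.

*Names.* Sample the offsets $y\in[0..t)$ of $T$ that are divisible by $H$, and the offsets $x\in[0..m)$ of $P$ with $x\bmod H^2<H$. There are $O(N/H)$ sampled offsets. By Lemma 8(2), we sort the corresponding suffixes of the concatenation $PT$ and compute the longest common prefix lengths of neighbors.

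For each $\ell\in\{H^2,\dots,H^J\}$, cut the sorted list wherever this length is below $\ell-H$, and number the resulting runs. This names the substrings of $P$ and $T$ of length $\ell-H$ at sampled offsets. Two of them have the same name exactly when they are equal.

*Search.* An $\ell$-*block* is an interval $(x..\min\{x+\ell,m\}]$, where $x<m$ is a multiple of $\ell$. For $\ell\ge H^2$, call it *good* for a band if it has length $\ell$ and there are $s\in[0..H)$ and a sampled offset $y$ with

$$y-(x+s)\in[d..d+w]\qquad\text{and}\qquad P(x+s..x+s+\ell-H]=T(y..y+\ell-H].$$

Testing this takes $H$ name lookups and $H$ successor searches among the pairs $(\text{name},y)$.

Every band starts with the single $H^J$-block as its only *active* block, and processes $\ell=H^J,\dots,H^2$ in turn. A good active block contributes one copy and $H$ literals to the script. Any other active block is *bad*, and its $(\ell/H)$-blocks become active. At the end, the active $H$-blocks are written as literals. If more than $k+1$ blocks are bad for some $\ell$, the band is rejected.

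*Correctness.* Suppose the band has a full path, and fix $\ell$. All but at most $k$ blocks of length $\ell$ are aligned by this path without an edit, each on a single diagonal $d'$. Such a block is good: choose $s$ so that $y=x+s+d'$ is divisible by $H$. At most one block is shorter than $\ell$. Hence the band is not rejected.

*Complexity.* For each $\ell$, a band has at most $(k+1)H$ active blocks. Each causes $O(H)$ queries and pieces. This gives $O(kH^2)=O(w)$ per band and $O(N)$ overall, in $O(1)$ stages. ∎

### 5.4 Solving the Local Problems

Fix a band and its script, which is stored on one machine. The part of the band between columns $a$ and $b$ depends only on $T(a..b]$ and on $P(a-d-w..b-d]$, where intervals are clipped to the strings. The script recovers this part of $P$ from its literals and from $T(a-w..b+w]$.

Call an inner index $j$ *clean* if the interval

$$R_j=(z_{j-1}-d-w\,..\,z_{j+1}-d]$$

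lies within one piece of the script. Otherwise call it *dirty*. Note that $R_j\subseteq[1..m]$, because $j$ is inner.

For a clean $j$, the piece is a copy, with some diagonal $d'$. This diagonal is a path of cost zero from column $z_{j-1}$ to column $z_{j+1}$. We take it as the guide, so $p_j=(z_j-d',z_j)$.

**Lemma 17.** *There are $O(w)$ dirty indices. If $j-1$ and $j$ are both clean, then $\mathrm{dist}(p_{j-1},p_j)=0$.*

*Proof.* If $j$ is dirty, some piece has an endpoint $x$ with $z_{j-1}-w<x+d<z_{j+1}$. Complete zones have length at least $5w$, so one endpoint satisfies this for at most three indices. For the second claim, $R_{j-1}$ and $R_j$ intersect, so they lie in the same copy. Both pins lie on the zero-cost path of that copy. ∎

By predecessor searches, the machine of the band obtains the $O(1)$ borders around column $x+d$ for each piece endpoint $x$, including $x=0$ and $x=m$. It thus learns $j_1$, $j_2$ and the dirty indices. It also learns the pins of the clean indices that equal $j_1$ or $j_2$ or are adjacent to a dirty index. No other clean index is ever listed.

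> **Algorithm 1: Pattern matching with edits**
>
> 1. Factorize $T$ with window $w$ and build the descriptions of the zones.
> 2. For every band, compute a script or reject the band (Lemma 16). Run steps 3–6 for all remaining bands in parallel.
> 3. If the band has no inner index, compute all its values $\widehat D(i)$ in one job and go to step 6.
> 4. For every dirty $j$, compute a guide and its pin in one job. Reject the band if some dirty index has no cheap guide.
> 5. Compute $\mathrm{dist}(p_{j-1},p_j)$ in one job for every $j\in(j_1..j_2]$ such that $j-1$ or $j$ is dirty. Compute the first term of (4) for all offsets of the group in one more job, and the last term in another.
> 6. Report the offsets of the group with $\widehat D(i)\le k$, together with these values.

**Lemma 18.** *The jobs of all bands are executed in $O(1)$ rounds and $O(N)$ total memory.*

*Proof.* We apply Lemma 9 with $s=w$.

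*Each job concerns $O(1)$ consecutive zones.* This is immediate for a guide and for two consecutive pins. The columns of the band lie in $[d..d+m+w]$. If four consecutive complete zones lie in this range, the border in their middle has an inner index. Each of the other jobs concerns an interval of columns with no inner border in its interior. Such an interval therefore contains at most three complete zones.

*Records.* For each zone, create a record with the descriptions of a sufficiently large constant number of zones around it. There are $O(N/w)$ records of $O(w)$ words, shared by all bands. For a job on the columns $[a..b]$, one record determines $T(a-w..b+w]$.

*Sizes.* The job consists of the pieces that meet $(a-d-w..b-d]$ and $O(1)$ further words. The one job of the band that returns a value for every offset is padded to $\Theta(w)$ words.

By Lemma 17, a band has $O(w)$ jobs. The vertices of one row lie in at most $w+1$ consecutive columns, and every zone is involved in $O(1)$ jobs of the band. So every piece endpoint lies in the row range of $O(1)$ jobs. A job contains at most one piece more than the number of endpoints in its row range. Hence the jobs of one band have total size $O(w)$, and the jobs of all bands have total size $O(N)$.

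*Local space.* A job runs the standard dynamic program column by column, keeping $O(w)$ values. To find a pin, it stores with each value the vertex at which the corresponding path enters column $z_j$. To find the distances from all offsets, it runs backwards. The substrings are never expanded in memory. A character is recovered when needed, by following the script and the phrase shifts to an explicitly stored character. ∎

*Proof of Theorem 1.* A rejected band has no full path, so all its offsets have $D(i)>k$. In every other band, the terms of (4) omitted in step 5 are zero by Lemma 17. So the algorithm computes $\widehat D$, and the output is correct by Lemma 15. The bounds follow from Theorem 3 and Lemmas 16 and 18.

For $\mathsf{ed}(P,T)$, the distance exceeds $k$ if $|t-m|>k$. Otherwise, use only the band of offset $0$, and replace the target "row $m$" by the vertex $(m,t)$. Lemma 15 still applies, because it preserves both endpoints. ∎

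*Proof of Corollary 2.* Take $N=\Theta(n^2)$ and $M=\max\{n,\lceil kn^{\varepsilon}\rceil\}$. If $M\ge N$, one node collects the input in $O(n)=O(M/n)$ rounds. Otherwise $k\le M/n^{\varepsilon}\le M^{1-\varepsilon/3}$, so Theorem 1 applies with $\varepsilon/3$. Simulating it takes $O(M/n)=O(1+k/n^{1-\varepsilon})$ rounds. ∎

## A Lower Bound for Black-Box Costs

Call an algorithm *black-box* if it learns edit costs only through queries, and the queries of one machine in one round involve $O(M)$ distinct characters. Algorithm 1 is black-box. It evaluates costs only inside jobs, and every character used by a job is stored explicitly in that job or in its record.

**Proposition 19.** *Let $2\le k\le N/2$. Every deterministic black-box MPC algorithm with $O(N)$ total memory that solves the pattern matching problem of Theorem 1, with threshold $k$ and for all cost functions, needs $\Omega(k/M)$ rounds.*

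*Proof.* Let $m=\lfloor k/2\rfloor$ and $t=N-m$, and let all characters of $P$ and $T$ be distinct. Let insertions and deletions cost $\infty$, and let substitutions cost $2$. Then $D(i)=2m\le k$ for every $i\in[0..t-m]$.

Suppose that, for one such $i$ and some $x\in[1..m]$, the cost of replacing $P[x]$ by $T[i+x]$ is never queried. Lowering this cost to $1$ changes $D(i)$ but leaves the execution unchanged, which is a contradiction. Hence the algorithm queries at least $m(t-m+1)=\Omega(Nk)$ distinct pairs. In one round, each of the $O(N/M)$ machines queries $O(M^2)$ distinct pairs. So $\Omega(k/M)$ rounds are needed. ∎
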